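# Design-Adaptive Minimax Rates for Longitudinal/Clustered Data with Random Entry, Arbitrary Bounded Lags and Large Subject Effects

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study nonparametric regression on $n$ independent clusters of fixed size and bounded diameter in $\mathbb R^d$. The lags between the covariates of a cluster may have any distribution, provided that, given the lags, the position of the cluster has a bounded density that stays away from zero around the region of interest. The error precision is comparable to a known bounded matrix with nonpositive off-diagonal entries and nonnegative row sums. This allows random intercepts of any variance, and fixed effects. For Gaussian errors and integer smoothness $s>d/2$, we determine the integrated and pointwise minimax risks for the centered curve, up to constants that do not depend on $n$, the lag distribution or the strength of the correlation. A two-step smoother attains them without knowledge of the design distribution. With fixed effects and a common visit schedule on the line, two visits allow no consistent estimator, and the best rates with three and four visits are $n^{-s/(s+1)}$ and $(n/\log n)^{-2s/(2s+1)}$. Five visits are necessary for the classical rate, and sufficient for almost every schedule. In dimension $d$ the threshold is $d+4$. For almost every schedule that meets it, the generalized least squares spline misses the classical rate by a power of $n$, whatever nonrandom smoothing parameter is used.

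*Key words and phrases:* Diophantine approximation, fixed effects, minimax risk, nonparametric curve estimation, smoothing spline, visit schedule, within-cluster correlation.

## 1. Introduction

Subjects are measured repeatedly so that each can act as its own control. How much this helps in estimating a regression curve has been debated for more than two decades.

Lin and Carroll (2000) found that their kernel estimating equations do best when the correlation is ignored. Welsh, Lin and Carroll (2002) and Wang (2003) obtained smaller variances with spline and kernel estimators that draw on the whole cluster. Chen, Fan and Jin (2008), building on Chen and Jin (2005), argued that such comparisons need a minimax benchmark. They computed the linear minimax risk at a point, over a class with no smoothness away from that point, and found that correlation is of use only through ties among the covariates. They left open what can be gained under a global loss.

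In that theory the eigenvalues of the covariance matrices are bounded above and below, so the design and the correlation affect only constants. Later minimax results, such as those of Cai and Yuan (2011) and Patilea and Saidi (2026), concern independent visit times and subject effects of bounded variance. With fixed effects, the classical rate has been obtained for covariates with a joint density (Henderson, Carroll and Li (2008)). Many cohort studies fit none of these descriptions. Variation between subjects far exceeds measurement error, and subjects enter at random ages but return on a schedule. Their covariates then have neither ties nor a joint density.

This paper gives a benchmark that covers ties, scheduled visits and diffuse lags together, uniformly in the size of the subject effects. Let $\lambda(\omega)$ be the information in one cluster about a sinusoid of frequency $\omega$, and let $\lambda_k$ be its minimum over the unit cube centered at $k\in\mathbb Z^d$. Under Conditions 1 and 2 below, with Gaussian errors and integer $s>d/2$, the minimax risk among all estimators is of the order
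$$
\min_{K\ge1}\Big\{K^{-2s}+\frac1n\sum_{0<|k|_\infty<K}\frac1{\lambda_k}\Big\}.
$$
For a common schedule of $J$ visits, the sum depends on the arithmetic of the lags. With fixed effects it leads to a phase transition at $J=d+4$, which parallels the transience of random walk in three or more dimensions.

Several ideas used here have precedents. The link between variances in block designs and electrical resistance is classical (Bailey and Cameron (2009)). Barooah and Hespanha (2007) and Jochmans and Weidner (2019) study estimation from differences on a given graph. Periodic components that cannot be identified are familiar in age-period-cohort models (Holford (2006)). Pathak, Wainwright and Xiao (2024) characterize minimax risks over ellipsoids by a variational problem over covariance operators.

The closest explicit rates we know are those for boxcar deconvolution in Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006), where Diophantine approximation also appears. Those models are periodic and diagonal in the Fourier basis. On a bounded region with an unknown design there is no such diagonalization, and the main technical step here is an inequality that replaces it (Lemma 1).

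Section 2 describes the model and the estimator, and Section 3 gives the minimax theorem. Section 4 evaluates the risk for random intercepts and fixed effects. Section 5 treats the ordinary spline smoother, and Section 6 concludes. Proofs are in the Appendix.

## 2. A Nonparametric Regression Model and a Two-Step Smoother

Subject $i$ has covariates $\mathbf x_i=(X_{i1},\ldots,X_{iJ})$, with $X_{ij}\in\mathbb R^d$ and $J\ge2$ fixed. For a function $f$, write $f(\mathbf x_i)=\{f(X_{i1}),\ldots,f(X_{iJ})\}^T$. The responses are
$$
\mathbf y_i=m(\mathbf x_i)+\mathbf a_i+\boldsymbol\epsilon_i,\qquad i=1,\ldots,n. \tag{2.1}
$$
The pairs $(\mathbf x_i,\boldsymbol\epsilon_i)$ are independent and identically distributed, with $E(\boldsymbol\epsilon_i|\mathbf x_i)=0$ and $\mathrm{Var}(\boldsymbol\epsilon_i|\mathbf x_i)=\Sigma_i$. The vectors $\mathbf a_i$ are nuisance effects. We call $t_{ij}=X_{ij}-X_{i1}$ the *lags* of subject $i$. Fix $\delta>0$ and $\kappa\in(0,1]$.

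**Condition 1.** $|X_{ij}-X_{il}|\le\delta$ for all $j,l$. Given the lags, $X_{i1}$ has a density that is at most $1/\kappa$, vanishes for $|x|>1/\kappa$, and is at least $\kappa$ for $|x|\le1+9d\delta$.

**Condition 2.** There is a symmetric matrix $W_i$, a known function of the lags, with diagonal entries at most 1, nonpositive off-diagonal entries and nonnegative row sums, such that
$$
\kappa W_i\preceq W_i\Sigma_iW_i\preceq\kappa^{-1}W_i .
$$
The vector $\mathbf a_i$ is an arbitrary function of $\mathbf x_i$ with $W_i\mathbf a_i=0$.

Nothing else is assumed about the lags. Their distribution and the matrices $W_i$ may change with $n$. With $\mathbf 1$ the vector of ones,
$$
z^TW_iz=\sum_{j<l}(-W_{i,jl})(z_j-z_l)^2+\sum_j(W_i\mathbf 1)_jz_j^2, \tag{2.2}
$$
so $W_i$ is nonnegative definite. If it is invertible, Condition 2 says that $\mathbf a_i=0$ and that the working covariance $W_i^{-1}$ is correct up to a constant factor.

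**Remark 1.** Condition 2 covers the following models.

(a) Covariances with eigenvalues bounded above and below, as in Chen, Fan and Jin (2008). Take $W_i=\mathbf I$.

(b) The same errors plus an independent random intercept of any variance $v$. Take $W_i=(\mathbf I+v\mathbf 1\mathbf 1^T)^{-1}$.

(c) The same errors plus a fixed effect $\mathbf a_i=a_i\mathbf 1$. Take $W_i=\mathbf I-\mathbf 1\mathbf 1^T/J$.

(d) For $d=1$, the model $\Sigma_i=\mathbf I+v\mathbf 1\mathbf 1^T+(v'e^{-\theta|t_{ij}-t_{il}|})_{j,l}$ of the kind proposed by Diggle (1988), for all $v,v',\theta\ge0$. Take $W_i=\Sigma_i^{-1}$. The inverse $M$ of the last matrix has the required signs, and these are preserved by $M\mapsto(M^{-1}+v\mathbf 1\mathbf 1^T)^{-1}$ and by $M\mapsto\mathbf I-(\mathbf I+M)^{-1}$. Singular cases follow by continuity.

Fix an integer $s>d/2$. Let $H$ be the Sobolev space with norm $\|f\|_H^2=\sum_{|\gamma|\le s}\int_{\mathbb R^d}(\partial^\gamma f)^2$, and let $\mathcal W_2$ be its unit ball. Let $\mathcal W_\infty$ consist of the functions whose derivatives of orders $0,\ldots,s$ are bounded by 1. The region of interest is the unit ball $\mathcal B$ of $\mathbb R^d$. The level of $m$ is not identified under fixed effects, so we estimate $m^\circ$, where $f^\circ$ denotes $f$ minus its average over $\mathcal B$.

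The estimator has two steps. The first is the generalized least squares spline
$$
\tilde m_\mu=\arg\min_{f\in H}\ \sum_{i=1}^n\{\mathbf y_i-f(\mathbf x_i)\}^TW_i\{\mathbf y_i-f(\mathbf x_i)\}+\mu\|f\|_H^2, \tag{2.3}
$$
which requires one linear system of size $nJ$. We set $\mu=1$, far below the usual order $n^{d/(2s+d)}$.

The second step is ordinary kernel smoothing. Let $\varphi$ be a smooth kernel supported in $\mathcal B$, with integral 1 and vanishing moments of orders $1,\ldots,s-1$. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$. For an integer $K\ge1$ and $x\in\mathcal B$, define
$$
L_{x,K}f=(\varphi_{\delta/K}*f)^\circ(x),\qquad \hat m_K(x)=L_{x,K}\tilde m_1 . \tag{2.4}
$$
The bandwidth is chosen by means of
$$
D_K(x)=\sup_{f\in H\setminus\{0\}}\frac{(L_{x,K}f)^2}{\sum_if(\mathbf x_i)^TW_if(\mathbf x_i)+\|f\|_H^2}.
$$
This is the posterior variance in the usual Bayesian reading of (2.3), and it depends only on the observed covariates. Among $1\le K\le n$, let $\hat K$ minimize $K^{-2s}+\int_{\mathcal B}D_K$, and let $\hat K(x_0)$ minimize $K^{-2s}+D_K(x_0)$.

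## 3. Risk Bounds and Optimality

Let $Q_k$ be the closed unit cube centered at $k\in\mathbb Z^d$, and set
$$
\lambda(\omega)=E\sum_{j,l}W_{1,jl}\cos\{\omega^T(X_{1j}-X_{1l})\},\qquad\lambda_k=\min_{\omega\in Q_k}\lambda(\omega).
$$
With $1/0=\infty$, define
$$
V(K)=\sum_{0<|k|_\infty<K}\frac1{\lambda_k},\qquad r_n=\min_{K=1,2,\ldots}\Big\{K^{-2s}+\frac{V(K)}n\Big\}. \tag{3.1}
$$
Since $V(1)=0$, we have $r_n\le1$. Write $\mathcal F_n^X$ for the $\sigma$-algebra of the covariates. Suprema of risks extend over the $\mathbf a_i$ allowed by Condition 2.

**Proposition 1.** *Under Conditions 1 and 2, for all $n\ge1$ and $x_0\in\mathcal B$,*
$$
E\sup_{m\in\mathcal W_2}E\Big[\int_{\mathcal B}(\hat m_{\hat K}-m^\circ)^2\,\Big|\,\mathcal F_n^X\Big]\le Cr_n,
$$
$$
E\sup_{m\in\mathcal W_\infty}E\big[\{\hat m_{\hat K(x_0)}(x_0)-m^\circ(x_0)\}^2\,\big|\,\mathcal F_n^X\big]\le Cr_n,
$$
*where $C$ depends only on $d,s,J,\delta,\kappa$ and $\varphi$.*

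Only two moments of the errors are needed here. For Gaussian errors, no estimator improves on these bounds by more than a constant. With infima over all estimators, linear or not, let
$$
\mathcal R_n=\inf_{\hat S}\sup_{m\in\mathcal W_2}E\int_{\mathcal B}(\hat S-m^\circ)^2,\qquad
\mathcal R_n(x_0)=\inf_{\hat S}\sup_{m\in\mathcal W_\infty}E\{\hat S-m^\circ(x_0)\}^2 .
$$

**Theorem 1.** *Suppose that Conditions 1 and 2 hold and that $\boldsymbol\epsilon_i$ is Gaussian given $\mathbf x_i$. There are $c,C>0$, depending only on $d,s,J,\delta,\kappa$, such that for all $n\ge1$ and $x_0\in\mathcal B$,*
$$
cr_n\le\mathcal R_n\le Cr_n,\qquad cr_n\le\mathcal R_n(x_0)\le Cr_n .
$$

**Remark 2.** The lower bounds apply to estimators that know the distribution of the design, while (2.4) does not use it. In this sense the smoother is design-adaptive over all lag distributions allowed by Condition 1.

**Remark 3.** The sign restrictions in Condition 2 cannot simply be dropped. Take $d=1$, $J=2$, a constant lag $\Delta>0$ and $z^TW_iz=(z_1/2-z_2)^2$, so that one row sum is negative. Then $\lambda\ge1/4$, and (3.1) gives the classical rate. Yet $m(x)=2^{-x/\Delta}$ satisfies $W_im(\mathbf x_i)=0$ and cannot be distinguished from zero. Thus information about sinusoids does not determine the risk for general covariances.

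## 4. Random Intercepts and Fixed Effects

In this section the assumptions of Theorem 1 hold, with model (b) or (c) of Remark 1. Put $\rho=v/(1+v)$ in (b), which is the intraclass correlation when the remaining errors are independent with unit variance. Put $\rho=1$ in (c). Then, uniformly in $\rho\in[0,1]$,
$$
\lambda(\omega)\asymp1-\rho+E\sum_{j=2}^J|e^{\mathrm i\omega^Tt_{1j}}-1|^2 . \tag{4.1}
$$
Let $\beta=2s/(2s+d)$, so that $n^{-\beta}$ is the classical rate. In Corollaries 1 to 3 the lag distribution is fixed. The implied constants may depend on it, but not on $n$ or $\rho$. All statements about $\mathcal R_n$ in this section also hold for $\mathcal R_n(x_0)$.

**Corollary 1.** (i) *If $t_{12}$ has a density, then $\mathcal R_n\asymp n^{-\beta}$.*

(ii) *Suppose that $d_0\ge1$ coordinates of the covariate are constant within clusters, and that the remaining coordinates of $t_{12}$, if any, have a density. Then*
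$$
\mathcal R_n\asymp n^{-\beta}+\min\big[1,\{n(1-\rho)\}^{-2s/(2s+d_0)}\big].
$$

For $d=1$, $s=2$ and a joint density, the benchmark of Chen, Fan and Jin (2008, Corollary 2) is of order $\{n(1-\rho)\}^{-4/5}$. Part (i) shows that, when the curve is smooth throughout, the gain from using the correlation is unbounded as $\rho\to1$.

Scheduled visits behave differently. Suppose that the nonzero lags take exactly $d+q$ values $u_1,\ldots,u_{d+q}$, of which the first $d$ are linearly independent. Let $\alpha$ be the $q\times d$ matrix whose rows are the coordinates of $u_{d+1},\ldots,u_{d+q}$ in that basis. Write $\|\cdot\|_{\mathbb Z}$ for the sup-norm distance to the nearest integer vector. The matrix $\alpha$ is *badly approximable* if, for some $c>0$, $\|\alpha k\|_{\mathbb Z}\ge c|k|^{-d/q}$ for all nonzero $k\in\mathbb Z^d$. Such matrices exist for all $d,q\ge1$ (Schmidt (1969)). Define
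$$
\Psi_q=\begin{cases}
\min\big[1,\{n(1-\rho)\}^{-\beta}\big],&q=0,\\[2pt]
\min\big[n^{-s/(s+d)},\{n(1-\rho)^{1/2}\}^{-\beta}\big],&q=1,\\[2pt]
\big(n^{-1}\log[1+\min\{n,(1-\rho)^{-1}\}]\big)^{\beta},&q=2,\\[2pt]
n^{-\beta},&q\ge3.
\end{cases}
$$

**Corollary 2.** (i) *For every such set of lags, $\mathcal R_n\ge c\Psi_q$.*

(ii) *If $q=0$ or $\alpha$ is badly approximable, then $\mathcal R_n\asymp\Psi_q$.*

(iii) *If $q\ge3$, then $\mathcal R_n\asymp n^{-\beta}$ for Lebesgue almost every $(u_1,\ldots,u_{d+q})$.*

**Corollary 3.** *Suppose that the effects are fixed and that all subjects have the same lags. If $J\le d+3$, then $n^\beta\mathcal R_n\to\infty$ for every schedule. If $J\ge d+4$, then $\mathcal R_n\asymp n^{-\beta}$ for almost every schedule.*

Table 1. Best minimax rate over common schedules, with fixed effects, $d=1$ and $s=2$.

| Visits per subject | 2 | 3 | 4 | 5 or more |
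|---|---|---|---|---|
| Order of the risk | $1$ | $n^{-2/3}$ | $(n/\log n)^{-4/5}$ | $n^{-4/5}$ |

**Remark 4.** The threshold has a simple interpretation. A subject compares the values of $m$ at points that differ by a lag. For generic lags, the points linked to a given point by chains of comparisons inside a bounded region form a $q$-dimensional slab of $\mathbb Z^{d+q}$. The ratio $V(K)/K^d$ behaves like $\int_{[-1,1]^q}(|\theta|^2+1-\rho)^{-1}d\theta$, which has the order of the Green function of a random walk on $\mathbb Z^q$ killed at rate $1-\rho$. It stays bounded as $\rho\to1$ exactly when the walk is transient.

Equally spaced visits leave periodic functions unidentified under fixed effects, however many visits there are. The next result shows how much irregularity is needed to repair this.

**Corollary 4.** *Suppose that the effects are fixed, $d=1$, and $t_{ij}=(j-1)\Delta+\eta Z_{ij}$ for $j\ge2$, where $\Delta>0$ is fixed and each $Z_{ij}$ is uniform on $[-1,1]$. Then, uniformly in $n$ and $\eta\in(0,1]$,*
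$$
\mathcal R_n\asymp n^{-\beta}+\min\{1,(n\eta^2)^{-1}\}.
$$

The classical rate therefore needs $\eta$ of order at least $n^{-1/(4s+2)}$, the square root of the usual bandwidth.

## 5. Comparison with the Spline Smoother

The usual practice is to omit the second step in (2.4) and to tune $\mu$ in (2.3). This can lose a power of $n$ even when the classical rate is attainable.

**Proposition 2.** *In the setting of Corollary 2, let $\rho=1$ and $q\ge3$. For almost every $(u_1,\ldots,u_{d+q})$ there is an $\varepsilon>0$ such that, for all large $n$,*
$$
\inf_{\mu>0}\sup_{m\in\mathcal W_2}E\int_{\mathcal B}(\tilde m_\mu^\circ-m^\circ)^2\ge n^{\varepsilon}\,\mathcal R_n ,
$$
*where the infimum is over nonrandom $\mu$.*

The spline shrinks most where the information is least. A penalty large enough to control the variance therefore removes the functions that nearly repeat at every lag, and these determine the worst-case bias.

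Lin, Wang, Welsh and Carroll (2004) showed that generalized least squares splines and the estimator of Wang (2003) are asymptotically equivalent under their regularity conditions. That equivalence is not established in the present setting, so Proposition 2 is a statement about (2.3) only.

## 6. Concluding Remarks

Under Conditions 1 and 2, the single function $\lambda$ determines the order of the Gaussian minimax risk. When subject effects are large, the number and spacing of the visits affect the rate of convergence. A rate-optimal estimator uses the correlation with almost no smoothing, and then smooths without regard to the correlation.

We have not sought sharp constants. The cluster size is fixed, and the smoother uses $s$, $\delta$ and the working matrices $W_i$. Random slopes of unbounded variance fall outside Condition 2, and Remark 3 suggests that their treatment would require complex frequencies.

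## Appendix: proofs

Below, $c$ and $C$ are positive constants that depend only on $d,s,J,\delta,\kappa$ and $\varphi$. In A.3 and A.4 they may also depend on the lag distribution, except that for Corollary 4 they depend on it only through $\Delta$. Put
$$
\nabla_tf=f(\cdot+t)-f,\qquad\mathcal E(f)=E\{f(\mathbf x_1)^TW_1f(\mathbf x_1)\},\qquad\mathcal N(f)=n\mathcal E(f)+\|f\|_H^2 .
$$
Let $\tau=E(\mathbf 1^TW_1\mathbf 1)$, and define a finite measure on $\{|t|\le\delta\}$ by
$$
\nu(A)=E\sum_{j<l}(-W_{1,jl})I(X_{1l}-X_{1j}\in A).
$$
By (2.2),
$$
\lambda(\omega)=\tau+\int|e^{\mathrm i\omega^Tt}-1|^2\nu(dt)\le C. \tag{A.1}
$$
Conditioning on the lags and using Condition 1, we also get
$$
\mathcal E(f)\ge\kappa\int_{|x|\le1+8d\delta}\Big\{\tau f^2+\int(\nabla_tf)^2\nu(dt)\Big\}dx. \tag{A.2}
$$
Minkowski's inequality and (A.1) give
$$
\lambda^{1/2}(\omega\pm\omega')\le\lambda^{1/2}(\omega)+\lambda^{1/2}(\omega'). \tag{A.3}
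$$
For $0\ne\omega\in Q_0$, let $N=\lceil1/(2|\omega|_\infty)\rceil$. Then $|N\omega|_\infty\in[1/2,1]$, so $N\omega$ lies in some $Q_k$ with $|k|_\infty=1$. Since $\lambda(N\omega)\le N^2\lambda(\omega)$,
$$
|\omega|^2/\lambda(\omega)\le dV(2),\qquad0\ne\omega\in Q_0. \tag{A.4}
$$
Finally, fix $\omega_k\in Q_k$ with $\lambda(\omega_k)=\lambda_k$, and write $\hat\psi(\omega)=\int\psi(x)e^{\mathrm i\omega^Tx}dx$.

### A.1. Proof of Proposition 1

**Lemma 1.** *Let $\psi$ be integrable and supported in $\{|x|\le1+\delta\}$. For every $f\in H$,*
$$
\Big(\int\psi f\Big)^2\le C\,\mathcal N(f)\sum_{k\in\mathbb Z^d}\ \sup_{\omega\in Q_k}\frac{|\hat\psi(\omega)|^2}{n\lambda(\omega)+(1+|\omega|)^{2s}}. \tag{A.5}
$$

*Proof.* Let $R_0=1+\delta$. We split $f$ on $\{|x|\le R_0\}$ into at most $d+1$ functions to which Plancherel's theorem applies. Their periods are chosen from the lags and depend on $f$.

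Let $\Lambda$ be a discrete subgroup of $\mathbb R^d$, and let $P$ be the orthogonal projection onto the complement of its span. For a $\Lambda$-periodic function $w$, let $\|w\|_R^2$ be the integral of $w^2$ over $\{|Px|\le R\}/\Lambda$. Put
$$
N_{\Lambda,R}(w)=n\int\|\nabla_tw\|_R^2\,\nu(dt)+n\tau\|w\|_R^2+\sum_{|\gamma|\le s}\|\partial^\gamma w\|_R^2 .
$$

*Claim.* Let $\Lambda$ have rank less than $d$, let $R_0+7\delta\le R\le R_0+7d\delta$, and let $f$ be $\Lambda$-periodic and locally in $H$. Then $f=F+g$ on $\{|x|\le R_0\}$, where $F$ is $\Lambda$-periodic and $N_{\Lambda,\infty}(F)\le CN_{\Lambda,R}(f)$. Moreover, either $g=0$, or $g$ is locally in $H$ and periodic under $\Lambda'=\Lambda+\mathbb Zb$, with
$$
\delta\le|Pb|\le2\delta,\qquad N_{\Lambda',R-6\delta}(g)\le CN_{\Lambda,R}(f).
$$

Steps 1 to 3 prove the claim.

*Step 1.* Let $\sigma^2=\int|Pt|^2\nu(dt)$. Let $\zeta$ be a smooth function of $|Px|$ that equals 1 for $|Px|\le R_0$ and 0 for $|Px|\ge R_0+\delta$. We have $\nabla_t(\zeta w)=\zeta(\cdot+t)\nabla_tw+w\nabla_t\zeta$ and $|\nabla_t\zeta|\le C|Pt|$. Hence
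$$
N_{\Lambda,\infty}(\zeta w)\le C\{N_{\Lambda,R_0+2\delta}(w)+n\sigma^2\|w\|^2_{R_0+2\delta}\}. \tag{A.6}
$$
If $\sigma=0$, take $F=\zeta f$ and $g=0$. Assume from now on that $\sigma>0$.

*Step 2.* By averaging over $\nu$, there is a $t_0$ with $0<|Pt_0|\le\delta$ and
$$
\sigma^2\|\nabla_{t_0}f\|_R^2\le|Pt_0|^2\int\|\nabla_tf\|_R^2\,\nu(dt).
$$
Let $M=\lceil\delta/|Pt_0|\rceil$ and $b=Mt_0$, so that $\delta\le|Pb|\le2\delta$. Telescoping gives $\|\nabla_bf\|_{R-2\delta}\le M\|\nabla_{t_0}f\|_R$. Therefore
$$
n\sigma^2\|\nabla_bf\|^2_{R-2\delta}\le4\delta^2N_{\Lambda,R}(f). \tag{A.7}
$$

*Step 3.* Fix a smooth $\chi_0$ supported in $[-1,1]$ whose integer translates sum to 1. Put
$$
\chi(x)=\chi_0(x^TPb/|Pb|^2),\qquad g(x)=\sum_{j\in\mathbb Z}\chi(x+jb)f(x+jb).
$$
Then $g$ is $\Lambda'$-periodic. Because $\sum_j\chi(x+jb)=1$,
$$
f(x)-g(x)=\sum_j\chi(x+jb)\{f(x)-f(x+jb)\},
$$
$$
\nabla_tg(x)=\sum_j\chi(x+t+jb)\nabla_tf(x+jb)+\sum_j\nabla_t\chi(x+jb)\{f(x+jb)-f(x)\}.
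$$

Let $R'=R-5\delta$, $|Px|\le R'$ and $|t|\le\delta$. If $j$ contributes to one of these sums, the component of $x+jb$ along $Pb$ has length at most $3\delta$. Hence $|j|\le C$ and $|P(x+jb)|\le R-2\delta$. By convexity the last bound also holds at $x+j'b$ for every $j'$ between 0 and $j$. Thus $f(x+jb)-f(x)$ is a sum of at most $C$ values of $\pm\nabla_bf$ at such points. It follows that
$$
\|f-g\|_{R'}\le C\|\nabla_bf\|_{R-2\delta},\qquad
\|\nabla_tg\|_{R'}\le C\|\nabla_tf\|_R+C|Pt|\,\|\nabla_bf\|_{R-2\delta}.
$$
Also $\|g\|_{R'}\le C\|f\|_R$, and the Leibniz rule bounds the derivatives of $g$ by those of $f$ in the same way. With (A.7), this gives
$$
N_{\Lambda,R'}(g)+n\sigma^2\|f-g\|_{R'}^2\le CN_{\Lambda,R}(f).
$$

Since $R'\ge R_0+2\delta$, (A.6) shows that $F=\zeta(f-g)$ has the required bound. Let $P'$ be the projection associated with $\Lambda'$. Every point of $\{|P'x|\le R-6\delta\}$ can be moved into $\{|Px|\le R'\}$ by a multiple of $b$. Hence $N_{\Lambda',R-6\delta}(g)\le N_{\Lambda,R'}(g)$, and the claim is proved.

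*Step 4.* Start with $\Lambda=\{0\}$ and $R=R_0+7d\delta$. By (A.2), $N_{\Lambda,R}(f)\le C\mathcal N(f)$. Apply the claim to $f$, then to $g$, and so on. At every rank below $d$ the radius is at least $R_0+7\delta$. At rank $d$ we have $P=0$, so the radius plays no role. Thus, on $\{|x|\le R_0\}$, $f$ is a sum of at most $d+1$ functions $F$. Each is periodic under some $\Lambda$ and satisfies $N_{\Lambda,\infty}(F)\le C\mathcal N(f)$.

Each such $\Lambda$ has a basis whose Gram–Schmidt lengths lie in $[\delta,2\delta]$. Its covolume in its span is therefore between $c$ and $C$. The dual group of $\mathbb R^d/\Lambda$ is $\Lambda^*\oplus\mathrm{range}(P)$, where
$$
\Lambda^*=\{\omega\in\mathrm{span}\,\Lambda:\ \omega^Tb\in2\pi\mathbb Z\text{ for all }b\in\Lambda\}.
$$
A nonzero $\omega\in\Lambda^*$ has $|\omega|\ge\pi/\delta$, as one sees by pairing it with the first basis vector to which it is not orthogonal.

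Let $\mathfrak m$ be counting measure on $\Lambda^*$ times Lebesgue measure on $\mathrm{range}(P)$. Then $\mathfrak m(Q_k)\le C$ for all $k$. By Plancherel's theorem and (A.1), $F(x)=\int e^{\mathrm i\omega^Tx}z(\omega)\,\mathfrak m(d\omega)$, where
$$
\int\{n\lambda(\omega)+(1+|\omega|)^{2s}\}|z(\omega)|^2\,\mathfrak m(d\omega)\le CN_{\Lambda,\infty}(F).
$$
The function $z$ is integrable because $s>d/2$, so $\int\psi F=\int\hat\psi z\,d\mathfrak m$. The Cauchy–Schwarz inequality, followed by summation over the functions $F$, gives (A.5). ∎

**Lemma 2.** *Let $K\ge2$ be an integer, and let $\psi$ be as in Lemma 1, with $|\hat\psi(\omega)|\le\min\{|\omega|,(1+|\omega|/K)^{-d}\}$. Then, for every $f\in H$,*
$$
\Big(\int\psi f\Big)^2\le C\{K^{-2s}+V(K)/n\}\,\mathcal N(f).
$$

*Proof.* By (A.4) and the definition of $V$, the terms with $|k|_\infty<K$ in (A.5) sum to at most $CV(K)/n$.

Partition $\mathbb Z^d$ into blocks with $K-1$ consecutive integers in each coordinate. In a given block, let $k_0$ minimize $\lambda_k$. Suppose that $k$ is in the block and $|k-k_0|_\infty\ge2$. Then $\omega_k-\omega_{k_0}$ lies in a cube $Q_{k'}$ with $|k'-(k-k_0)|_\infty\le1$. Hence $0<|k'|_\infty<K$, and $\lambda_{k'}\le4\lambda_k$ by (A.3). Each $k'$ arises at most $3^d$ times, and at most $3^d$ indices have $|k-k_0|_\infty\le1$. Therefore
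$$
\sum_{k\text{ in the block}}\frac1{n\lambda_k+K^{2s}}\le3^d\{K^{-2s}+4V(K)/n\}.
$$
If $|k|_\infty\ge K$, then $1+|\omega|\ge K$ on $Q_k$. The suprema of $(1+|\omega|/K)^{-2d}$ over the blocks have sum at most $C$. The lemma follows. ∎

We now turn to the spline. Inner products are those of $H$. Define self-adjoint operators on $H$ by $\langle f,A_if\rangle=f(\mathbf x_i)^TW_if(\mathbf x_i)$, and put $G_n=\sum_iA_i$ and $G=EG_n$. By the Sobolev embedding, $\|A_i\|\le C$.

Let $L=\langle\ell,\cdot\rangle$ and $g=(G_n+\mu)^{-1}\ell$. The normal equations for (2.3) give $L\tilde m_\mu=\sum_ig(\mathbf x_i)^TW_i\mathbf y_i$. By Condition 2, for $m\in H$,
$$
\begin{gathered}
E(L\tilde m_\mu|\mathcal F_n^X)=\langle g,G_nm\rangle=Lm-\mu\langle g,m\rangle,\\
\kappa\langle g,G_ng\rangle\le\mathrm{Var}(L\tilde m_\mu|\mathcal F_n^X)\le\kappa^{-1}\langle g,G_ng\rangle.
\end{gathered} \tag{A.8}
$$
Put $D(L)=\langle\ell,(G_n+1)^{-1}\ell\rangle$, so that $D(L_{x,K})=D_K(x)$. For $\mu=1$ and $\|m\|_H\le C$, (A.8) bounds the conditional mean squared error of $L\tilde m_1$ by $CD(L)$. This property of splines is classical; see Li (1982).

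Next we show that
$$
E\,D(L)\le C\langle\ell,(G+1)^{-1}\ell\rangle=C\sup_{f\ne0}(Lf)^2/\mathcal N(f). \tag{A.9}
$$
Mourtada and Rosasco (2022) give related bounds. Let $g_0=(G+1)^{-1}\ell$ and $w=g_0+(G-G_n)g_0$, so that $\ell=G_ng_0+w$. Then
$$
D(L)=\sup_f\{2\langle\ell,f\rangle-\langle f,G_nf\rangle-\|f\|_H^2\}\le\langle g_0,G_ng_0\rangle+\|w\|_H^2 .
$$
By independence,
$$
E\|w\|_H^2\le\|g_0\|_H^2+nE\|A_1g_0\|_H^2\le\|g_0\|_H^2+C\langle g_0,Gg_0\rangle .
$$
This proves (A.9).

The functional $L_{x,K}$ is integration against a function supported in $\{|x|\le1+\delta\}$. On $e^{\mathrm i\omega^T\cdot}$ its modulus is at most $|\hat\varphi(\delta\omega/K)|\min(2,2|\omega|)$. Lemma 2 applies to a constant multiple of it, and (A.9) gives
$$
E\,D_K(x)\le C\{K^{-2s}+V(K)/n\},\qquad x\in\mathcal B. \tag{A.10}
$$
For $K=1$ this holds because $D(L)\le\|\ell\|_H^2\le C$.

For $m\in\mathcal W_p$ with $p=2$ or $\infty$, Taylor's formula gives $\|\varphi_{\delta/K}*m-m\|_{L_p(\mathcal B)}\le CK^{-s}$. If $p=\infty$, we may assume $\|m\|_H\le C$, after multiplying $m$ by a smooth cutoff equal to 1 on $\{|x|\le\delta+1/\kappa\}$.

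Since $\hat K$ is $\mathcal F_n^X$-measurable, the conditional integrated risk is at most $C\min_{K\le n}(K^{-2s}+\int_{\mathcal B}D_K)$, uniformly in $m$. Take expectations and use (A.10). The restriction $K\le n$ costs only a constant, because $V(K)/n\ge c$ for $K>n$, while $K=1$ gives the value 1 in (3.1). The pointwise bound follows in the same way. ∎

### A.2. Proof of Theorem 1

The upper bounds follow from Proposition 1. The lower bounds take four steps.

*Step 1.* With $^+$ denoting the Moore–Penrose inverse, choose $\mathbf a_i$ so that
$$
m(\mathbf x_i)+\mathbf a_i=\Sigma_iW_i(W_i\Sigma_iW_i)^+W_im(\mathbf x_i).
$$
The matrices $W_i\Sigma_iW_i$ and $W_i$ have the same range, so $W_i\mathbf a_i=0$. The Kullback–Leibler divergence between the laws of the data under $m$ and $m+f$ is then
$$
\tfrac n2E\{f(\mathbf x_1)^TW_1(W_1\Sigma_1W_1)^+W_1f(\mathbf x_1)\}\le n\mathcal E(f)/(2\kappa). \tag{A.11}
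$$

For a fixed smooth $\zeta$ of compact support, the Gram matrix of the functions $\zeta e^{\mathrm i\omega_k^Tx}$ has entries that decay faster than any power of $|k-k'|$. By Schur's test,
$$
\int\Big|\zeta(x)\sum_kz_ke^{\mathrm i\omega_k^Tx}\Big|^2dx\le C\sum_k|z_k|^2. \tag{A.12}
$$
Condition on the lags and apply (A.12) to each term of (2.2), using the upper bound on the density. For any phases $\vartheta_k$, this gives
$$
\mathcal E\Big\{\sum_k\theta_k\cos(\omega_k^Tx+\vartheta_k)\Big\}\le C\sum_k\theta_k^2\lambda_k . \tag{A.13}
$$

*Step 2.* Let $K$ be the least integer with $K\ge2$ and $V(K)\ge nK^{-2s}$. Evaluating (3.1) at $K-1$ gives $r_n\le2(K-1)^{-2s}\le CK^{-2s}$.

For $0<|k|_\infty<K$, put $p_k=1/\{\lambda_kV(K)\}$. If $V(K)=\infty$, let $p$ instead be the unit mass at one such index with $\lambda_k=0$. In both cases
$$
\sum_kp_k=1,\qquad nK^{-2s}p_k\lambda_k\le1. \tag{A.14}
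$$

*Step 3.* For $|\omega|\ge1/2$, the average of $e^{\mathrm i\omega^Tx}$ over $\mathcal B$ has modulus at most $1-c$. We can therefore choose $\vartheta_k$ so that the centered version of $\cos(\omega_k^Tx+\vartheta_k)$ is at least $c$ at $x_0$. For a small constant $\varepsilon>0$, let
$$
f(x)=\varepsilon K^{-s}\sum_kp_k\cos(\omega_k^Tx+\vartheta_k).
$$
Then $f\in\mathcal W_\infty$ and $f^\circ(x_0)\ge c\varepsilon K^{-s}$. By (A.13) and (A.14), $n\mathcal E(f)\le C\varepsilon^2$. In view of (A.11), Le Cam's two-point bound for $0$ and $f$ gives $\mathcal R_n(x_0)\ge cK^{-2s}$.

*Step 4.* Fix a large integer $N$ depending only on $d$. Put each index with $|k|_\infty\le N$ in a class of its own. Classify each remaining index by its residue modulo $N$, by the first coordinate whose modulus exceeds $N$, and by the sign of that coordinate. There are at most $C$ classes, so some class $S$ has $\sum_{k\in S}p_k\ge c$. We claim that
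$$
\int_{\mathcal B}\Big[\Big\{\sum_{k\in S}\theta_k\cos(\omega_k^Tx)\Big\}^\circ\Big]^2dx\ge c\sum_{k\in S}\theta_k^2 . \tag{A.15}
$$
For a class of the first kind, this follows by compactness. Otherwise, the frequencies $0$ and $\pm\omega_k$, $k\in S$, are separated by at least $N-1$. Multiply the corresponding exponentials by a fixed smooth bump supported in $\mathcal B$. For large $N$, the off-diagonal entries in each row of their Gram matrix have total modulus at most half the diagonal entry. This proves (A.15).

Let $\zeta$ be a smooth cutoff equal to 1 on $\{|x|\le\delta+1/\kappa\}$. For $\xi\in\{0,1\}^S$, put
$$
m_\xi(x)=\varepsilon K^{-s}\zeta(x)\sum_{k\in S}\xi_kp_k^{1/2}\cos(\omega_k^Tx).
$$
By (A.12) and the Leibniz rule, $m_\xi\in\mathcal W_2$ for small $\varepsilon$. By (A.11), (A.13) and (A.14), neighboring vertices have divergence at most $C\varepsilon^2$. By (A.15),
$$
\int_{\mathcal B}(m_\xi^\circ-m_{\xi'}^\circ)^2\ge c\varepsilon^2K^{-2s}\sum_{k\in S}p_kI(\xi_k\ne\xi_k').
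$$
Assouad's argument (Tsybakov (2009, Chapter 2)) now applies. Replace any estimator by the nearest $m_\xi^\circ$, which at most quadruples its loss. Under the uniform prior on $\xi$, each coordinate is misclassified with probability at least $1/4$ when $\varepsilon$ is small. Hence $\mathcal R_n\ge cK^{-2s}$. ∎

### A.3. Proofs of Corollaries 1 to 4

In models (b) and (c), $z^TW_iz=\sum_j(z_j-\bar z)^2+J\bar z^2/(1+Jv)$, with $v=\infty$ in (c). This is comparable to $\sum_j(z_j-z_1)^2+(1-\rho)z_1^2$, which proves (4.1). By Theorem 1 it remains to evaluate $r_n$.

*Corollary 1.* The characteristic function of a density has modulus at most $1-c$ for $|\omega|\ge1/2$. In (i), therefore, $\lambda_k\asymp1$ for all $k\ne0$. In (ii), $\lambda_k\asymp1-\rho$ if $k$ is supported on the $d_0$ constant coordinates, and $\lambda_k\asymp1$ otherwise. For $K\ge2$ this gives $V(K)\asymp K^d$ in (i) and $V(K)\asymp K^d+K^{d_0}/(1-\rho)$ in (ii). Minimizing over $K$ gives the result.

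*Corollary 2.* Let $T$ have columns $u_1,\ldots,u_d$, and put $\omega(k)=2\pi(T^T)^{-1}k$. By (4.1), $\lambda\{\omega(k)\}\asymp1-\rho+\|\alpha k\|_{\mathbb Z}^2$, where the last term is zero if $q=0$. For real $K>0$, define
$$
U(K)=\sum_{0<|k|_\infty\le K}\frac1{1-\rho+\|\alpha k\|_{\mathbb Z}^2}.
$$

Each cube contains at most $C$ of the points $\omega(k)$. Using (A.4) for those in $Q_0$, we get $V(K)\ge cU(cK)$ for $K\ge2$.

Conversely, let $\omega(k')$ be a lattice point nearest to $\omega_k$. The terms of (4.1) for $u_1,\ldots,u_d$ give $|\omega_k-\omega(k')|^2\le C\lambda_k$. Hence $\lambda\{\omega(k')\}\le C\lambda_k$ by (A.3) and (4.1). If $k'=0$ and $k\ne0$, the same bound gives $\lambda_k\ge c$. The map $k\mapsto k'$ is at most $C$-to-one, so $V(K)\le CU(CK)$. Consequently
$$
r_n\asymp\min\Big[1,\inf_{K\ge1}\{K^{-2s}+U(K)/n\}\Big]. \tag{A.16}
$$

For $q=0$ we have $U(K)\asymp K^d/(1-\rho)$, which gives $\Psi_0$. Now let $q\ge1$ and $K\ge1$. Let $N(K,y)$ count the $k$ with $0<|k|_\infty\le K$ and $\|\alpha k\|_{\mathbb Z}\le y$. Then
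$$
U(K)=\int_0^\infty\frac{2y\,N(K,y)}{(y^2+1-\rho)^2}\,dy .
$$
For $y\le1$, divide the torus into $\lceil1/y\rceil^q$ boxes and take differences of points $\alpha k$ in the same box. This gives $N(K,y)\ge K^d(y/2)^q-1$. Together with $U(K)\ge cK^d$, it follows that
$$
U(K)\ge cK^d\Big\{1+\int_{K^{-d/q}}^1\frac{y^{q+1}\,dy}{(y^2+1-\rho)^2}\Big\}. \tag{A.17}
$$

If $\alpha$ is badly approximable, the points $\alpha k$ with $|k|_\infty\le K$ are $cK^{-d/q}$-separated on the torus. Then $N(K,y)=0$ for $y<cK^{-d/q}$, and $N(K,y)\le CK^d\min(1,y^q)$ for all $y$. Thus (A.17) also holds in the reverse direction, with $C$ in place of $c$.

Put $Y=\min\{K^{d/q},(1-\rho)^{-1/2}\}$. The expression in braces in (A.17) is of order $Y$ for $q=1$, of order $1+\log Y$ for $q=2$, and of order 1 for $q\ge3$. Substitution in (A.16) proves (i) and (ii).

For (iii), it suffices to show that $\sum_{0<|k|_\infty\le K}\|\alpha k\|_{\mathbb Z}^{-2}=O(K^d)$ along $K=2^i$, for almost every $\alpha$. Fubini's theorem then transfers the conclusion to the lags. By periodicity, we may take $\alpha$ uniform on $[0,1]^{q\times d}$.

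Put $y_K=K^{-1/(2q+1)}$. For $k\ne0$, $\alpha k$ is uniform on the torus. The terms with $\|\alpha k\|_{\mathbb Z}\le y_K$ therefore have expected sum at most $CK^dy_K^{q-2}$. Since $\sum_iy_{2^i}^{q-2}<\infty$, their sum is $o(K^d)$ almost surely.

Let $\alpha_1$ be the first column of $\alpha$. By the Borel–Cantelli lemma, almost surely $\|j^T\alpha_1\|_{\mathbb Z}\ge c|j|^{-q-1}$ for all nonzero $j\in\mathbb Z^q$. For $y\le1/2$, bound $I(\|\theta\|_{\mathbb Z}\le y)$ by $Cy^q$ times a product of $q$ Fejér kernels of order $\lfloor1/(2y)\rfloor$. Summing the geometric series in the first coordinate of $k$ gives
$$
N(K,y)\le Cy^qK^{d-1}\Big(K+\sum_{0<|j|_\infty\le1/y}\|j^T\alpha_1\|_{\mathbb Z}^{-1}\Big)\le Cy^qK^{d-1}(K+y^{-2q-1}).
$$
Hence $N(K,y)\le CK^d\min(1,y^q)$ for $y\ge y_K$. The remaining terms sum to at most $\int_{y_K}^\infty2y^{-3}N(K,y)\,dy\le CK^d$. This proves (iii).

*Corollary 3.* If the lags do not span $\mathbb R^d$, then $\lambda$ vanishes on a line. In that case $V(2)=\infty$ and $r_n=1$. Otherwise Corollary 2 applies with $q\le J-1-d$, and equality holds for almost every schedule.

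*Corollary 4.* By (4.1),
$$
\lambda(\omega)\ge c\{1-|\sin(\eta\omega)/(\eta\omega)|\}\ge c\min(1,\eta^2\omega^2),
$$
so $V(K)\le C(K+\eta^{-2})$. At a fixed multiple of $2\pi/\Delta$ exceeding 1, we have $\lambda\le C\eta^2$. Hence $V(K)\ge c(K+\eta^{-2})$ for $K\ge C$. Substitution in (3.1) gives the result. ∎

### A.4. Proof of Proposition 2

Let $K_0=n^{1/(2s+d)}$, so that $n^{-\beta}=K_0^{-2s}=K_0^d/n$. Fix a small $\gamma\in(0,1)$. For almost every set of lags, A.3 gives $V(K)\le CK^d$, and the Borel–Cantelli lemma gives
$$
\|\alpha k\|_{\mathbb Z}\ge c|k|^{-d/\{q(1-\gamma)\}},\qquad k\ne0. \tag{A.18}
$$
Since $\mathcal R_n\asymp n^{-\beta}$, it suffices to show that the risk of the spline exceeds $n^{-\beta}$ by a power of $n$, uniformly in $\mu$.

*Case 1: $\mu\le K_0^{d-\gamma}$.* Let $K=\lceil K_0^{1+\gamma/(4s)}\rceil$. Take at least $cK^d$ functions $\phi_a=K^{d/2}\phi\{K(\cdot-x_a)\}$ with disjoint supports in $\mathcal B$. Here $\phi$ is smooth, with $\int\phi=0$ and $\int\phi^2=1$. Then $\|\phi_a\|_H\le CK^s$.

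Let $L_af=\int\phi_af$. Apply Lemma 2 to a constant multiple of $K^{d/2}\phi_a$. With (A.9) and $K\ge K_0$, this gives $E\,D(L_a)\le C/n$.

Let $g$ be as in (A.8) with $L=L_a$. For $x\ge0$ we have $\mu^2/(x+\mu)^2\le\max(\mu,1)/(x+1)$. Therefore
$$
E(\mu\langle g,\phi_a\rangle)^2\le CK^{2s}\max(\mu,1)/n\le CK_0^{-\gamma/2}.
$$
Also $E\langle\phi_a,G_n\phi_a\rangle\le Cn$. For large $n$, Markov's inequality shows that, with probability at least $1/2$, both
$$
\langle g,G_n\phi_a\rangle=1-\mu\langle g,\phi_a\rangle\ge1/2\qquad\text{and}\qquad\langle\phi_a,G_n\phi_a\rangle\le Cn .
$$
On this event, $\langle g,G_ng\rangle\ge c/n$ by the Cauchy–Schwarz inequality. By (A.8) and Bessel's inequality, the risk at $m=0$ is at least
$$
\sum_aE(L_a\tilde m_\mu)^2\ge cK^d/n\ge cK_0^{d\gamma/(4s)}n^{-\beta}.
$$

*Case 2: $\mu>K_0^{d-\gamma}$.* Let $K=K_0^{1-\gamma}$. By the lower bound on $N(K,y)$ in A.3, some $k$ with $0<|k|_\infty\le K$ has $\|\alpha k\|_{\mathbb Z}\le CK^{-d/q}$. By (A.18), the frequency $\omega=\omega(k)$ satisfies $cK^{1-\gamma}\le|\omega|\le CK$.

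Take $m=c|\omega|^{-s}\zeta\cos(\omega^Tx)\in\mathcal W_2$, with $\zeta$ as in Step 4 of A.2. Every lag $t$ has $|e^{\mathrm i\omega^Tt}-1|\le CK^{-d/q}$. Hence, almost surely, $\langle m,G_nm\rangle\le CnK^{-2d/q}|\omega|^{-2s}$.

The conditional mean $f=E(\tilde m_\mu|\mathcal F_n^X)$ minimizes $\langle f-m,G_n(f-m)\rangle+\mu\|f\|_H^2$. Comparison with the zero function gives
$$
\|f\|_H^2\le\langle m,G_nm\rangle/\mu\le CK_0^{2s+\gamma}K^{-2d/q-2s(1-\gamma)} .
$$
The exponent of $K_0$ on the right tends to $-2d/q$ as $\gamma\to0$. For small $\gamma$, therefore, $\|f\|_H\to0$, uniformly in $\mu$ and in the covariates.

Write $f^\circ-m^\circ=w-m$, where $w$ differs from $f$ by a constant that tends to zero. Fix a smooth $\phi_0\ge0$, not identically zero, supported in $\mathcal B$. Integrating by parts $s$ times gives $\int w\phi_0\cos(\omega^Tx)\,dx=o(|\omega|^{-s})$. On the other hand, $\int m\phi_0\cos(\omega^Tx)\,dx\ge c|\omega|^{-s}$. The integrated squared conditional bias is thus at least
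$$
c|\omega|^{-2s}\ge cK_0^{2s\gamma}n^{-\beta}.
$$
The two cases together prove the proposition. ∎
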